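# Instantiating Robust Generalised Plans via a Single Round of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalised plan learned by goal regression is a set of first-order rules, and it is turned into a plan by querying the current state before every firing. We ask whether independence of the goals makes every query after the first round unnecessary.

We study STRIPS rules with single-atom goal conditions and introduce a decidable property called *robustness*. Roughly, in any state, firing any rule for one goal leaves each compatible goal achieved or matched by a rule if it was so before. For every fixed robust program, we turn one initial match for each of $n$ compatible goals into a plan in $O(n)$ time. No further query is made, and the rule conditions may have any shape. If the rules are acyclic, the whole instantiation takes linear time.

Under the Strong Exponential Time Hypothesis, no exponent below 2 is attainable for all acyclic programs if rule priorities must be obeyed, even given robustness. The same holds for arbitrary planners if only bounded true goal independence is assumed.

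## 1 Introduction

Generalised planning pays once for a program in order to solve many problems cheaply. The benefit depends on the *instantiation cost*, the time needed to obtain a plan from the program. The Moose planner of Chen et al. (2025) learns first-order rules by goal regression and instantiates them with a database engine. Their completeness theorem assumes *true goal independence* (TGI), under which goal atoms can be solved one at a time in any order.

Moose uses independence to simplify learning, but still queries the state before each firing. For $n$ goal atoms this means about $n$ rounds of queries. Incremental view maintenance offers no general remedy. Under a standard conjecture, constant update time is confined to a narrow class of queries (Berkholz, Keppeler and Schweikardt 2017), which already excludes a rule of Moose's introductory example.

In this paper we ask: **if the goals are independent, why must the state be queried more than once?** One round of queries gives every goal a matching rule. The difficulty is that firing one rule can invalidate the matches of all the others. Mending them separately takes quadratic time, and a mended match may involve different objects and a different rule.

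We show that the mending can be shared between goals, at constant amortised cost, whenever the program is *robust*. Robustness adapts TGI to programs. It quantifies over all rules and all states, where TGI quantifies over optimal subplans and the states they reach. Our contributions, for a fixed domain and program, are the following.

- We give an algorithm that turns initial matches for $n$ compatible goal atoms into a plan in $O(n)$ time, for every robust program (Theorem 8).
- We treat programs that are robust only on a set of states closed under subsets and firing. These cost asymptotically one round of queries plus $O(n\log n)$ (Theorem 10).
- We prove conditional near-quadratic lower bounds for obeying Moose's rule priorities (Theorem 11) and for planning under bounded TGI alone (Theorem 12).

## 2 Planning Background and Notation

**Mathematical Notation.** Objects come from an infinite supply that includes the constants of the domain. A *map* is a function on objects that fixes the constants, and a *renaming* is an injective map. Maps act on atoms, sets and actions argumentwise.

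The domain and program are fixed, so hidden constants may depend on them. We use a word RAM with constant-time tables indexed by tuples of bounded length, as do Berkholz et al. (2017). With hash tables, our upper bounds hold in expectation.

**STRIPS Planning.** A state is a finite set of ground atoms. An action $a$ is applicable in $s$ if $\mathit{pre}(a)\subseteq s$, and then $\mathrm{succ}(s,a)=(s\setminus\mathit{del}(a))\cup\mathit{add}(a)$. A problem has objects $O$, an initial state $s_0$ and a set $G$ of goal atoms. We write $n=|G|$ and $N=|O|+|s_0|+|G|$.

STRIPS is *monotone*: a sequence applicable in $s$ is applicable in every $s'\supseteq s$, and its result from $s'$ includes its result from $s$.

A problem exhibits $\mathrm{TGI}_C$ if the following greedy procedure is sound and complete for every order of $G$, with all subplans of length at most $C$: for each goal atom in turn, apply any optimal plan for that atom.

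**Moose Programs.** A *rule* consists of a condition (a set of lifted atoms), one lifted goal atom and a sequence of lifted actions. We assume that every variable occurs in the condition or the goal, which is automatic when static predicates type the action parameters. A *program* is a finite set of rules with precedence values. Moose obtains a rule by regressing a goal atom through a suffix of an optimal plan and lifting the result. The precedence value is the length of the suffix.

An *instance* $\rho$ of a rule assigns objects to its variables, not necessarily injectively. It has a ground condition $\mathit{cond}(\rho)$, a goal $\mathit{goal}(\rho)$ and a set $\mathit{obj}(\rho)$ of non-constant objects. It is *applicable* in $s$ if $\mathit{cond}(\rho)\subseteq s$. It is *valid* if its actions can be executed from $\mathit{cond}(\rho)$ and lead to a state $\mathit{post}(\rho)$ containing $\mathit{goal}(\rho)$.

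Let $\mathit{del}(\rho)$ contain the atoms that an action of $\rho$ deletes and that neither this action nor a later one adds. Firing a valid applicable instance gives

$$\mathrm{succ}(s,\rho)=(s\setminus\mathit{del}(\rho))\cup\mathit{post}(\rho).\tag{1}$$

*Priority execution* (Algorithm 3 of Chen et al. 2025) repeatedly fires an applicable instance for a false goal atom, choosing one of lowest precedence value. A program is *acyclic* if, in each rule, the condition and the goal atom together have a join tree.

**Example 1 (Transportation Program).** In the introductory domain of Chen et al., a robot carries one item at a time between arbitrary locations. Regression yields rules for $\mathit{at}(o,l)$ with the following conditions and actions.

| Condition | Actions |
|---|---|
| atRobot($l$), holding($o$) | putDown |
| atRobot($k$), holding($o$) | move, putDown |
| atRobot($k$), at($o,k$), handFree | pickUp, move, putDown |
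| atRobot($j$), at($o,k$), handFree | move, pickUp, move, putDown |

### Problem Statement: Instantiation from Supports

**Definition 1 (Support).** A *support* of an atom $h$ is either $\{h\}$ or the condition of an instance, valid or not, with goal $h$. A state *supports* $h$ if it includes a support of $h$.

If $W$ is a support of $h$ and $f$ is a map, then $f(W)$ is a support of $f(h)$. Let $b$ bound the size of a support. Let $d$ bound the number of variables of a rule and the arity of a predicate.

One *round of queries* finds a support $W_g\subseteq s_0$ for each $g\in G$. We assume that these supports exist. They do for a solvable $\mathrm{TGI}_C$ problem once the program has rules for all optimal singleton plans, since each atom comes first in some order. Our task is to compute a plan from the supports alone.

## 3 Instantiation via Support Repair

### 3.1 Robust Programs

Some pairs of atoms, such as two destinations for one item, never occur in the same goal.

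**Definition 2 (Compatibility).** Fix a set of goal predicates and a finite list of pairs of lifted atoms, called *conflicts*. Two atoms over goal predicates are *compatible* if they are distinct and do not instantiate a conflict in either order. A goal is *consistent* if it uses only goal predicates and its atoms are pairwise compatible.

If $f(g)$ and $f(h)$ are compatible for some map $f$, then so are $g$ and $h$.

**Definition 3 (Robustness).** A program is *robust on* a set $\mathcal S$ of states if the following hold for every $s\in\mathcal S$ and every atom $h$ over a goal predicate.

- **(R1)** If $s$ supports $h$ and $h\notin s$, then some valid instance with goal $h$ is applicable in $s$.
- **(R2)** Let $\rho$ be valid and applicable in $s$, with $\mathit{goal}(\rho)$ compatible with $h$. If $s$ contains $h$, then so does $\mathrm{succ}(s,\rho)$. If $s$ supports $h$, then so does $\mathrm{succ}(s,\rho)$.

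The program is *robust* if it is robust on the set of all states.

Condition (R1) is needed because identifying two variables can make an instance invalid. Precedence values play no part in the definition.

**Example 2 (Transportation Robustness).** Take $\mathit{at}$ as the goal predicate, with the conflict $(\mathit{at}(o,l),\mathit{at}(o,l'))$. All instances in Example 1 are valid. An instance for an item other than $o$ deletes no atom $\mathit{at}(o,\cdot)$ or $\mathit{holding}(o)$. It ends with a free hand and with the robot somewhere. Hence a state that supported $\mathit{at}(o,l)$ still does, and the program is robust.

**Example 3 (Logistics).** Let the static atom $\mathit{zone}(l,c)$ place location $l$ in zone $c$. Each city is a zone, and the airports form another. The atom $\mathit{veh}(t,j,c)$ says that vehicle $t$ is at $j$ and may drive to any location of zone $c$. A one-leg rule achieves $\mathit{at}(p,l)$ from

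$$\{\mathit{at}(p,k),\ \mathit{zone}(k,c),\ \mathit{zone}(l,c),\ \mathit{veh}(t,j,c)\}$$

by driving, loading, driving and unloading. Add the rules that chain two and three legs, and use the conflict of Example 2.

An applicable instance with fewest legs uses pairwise distinct zones, so it is valid. This gives (R1). No action leaves a zone without a vehicle, and an instance moves only its own package. This gives (R2). The program is therefore robust, although it is not acyclic.

### 3.2 Repairing Supports

Suppose that a fired instance $\rho$ has deleted an atom $x$ of the support $W$. Applying (R2) to $W\cup\mathit{cond}(\rho)$ yields a new support inside $(W\setminus\{x\})\cup\mathit{post}(\rho)$. The new atoms may have been deleted too, so a single goal can need a long chain of repairs.

To share these chains, we deliberately forget which objects are equal. We repair with a copy of $\rho$ that meets $W$ only in the objects of $x$. The repair can then be reused for other supports of the same shape.

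**Definition 4 (Names).** A *name* is an auxiliary non-constant object $z$ with a non-constant *value* $v(z)\in O$. We extend $v$ to a map by fixing constants. Different names may have the same value. An atom over names and constants is *proper* if distinct names in it have distinct values.

Let $\rho_1,\dots,\rho_t$ be the instances fired so far, and let $u_0,\dots,u_t$ be the states visited. An atom $x$ over names and constants is *live* if $v(x)\in u_t$ and *stale* otherwise. A set is live if all its atoms are. From now on, $h$ is a named copy of the goal atom being processed.

**Definition 5 (Piece).** Let $X$ and $Z$ be sets of atoms over names and constants. The *interface* consists of the names that occur in both $Z$ and $X\cup\{h\}$. For $0\le i\le t$, the pair $(Z,i)$ is a *piece for $X$* with *root* $i$ if:

- **(P1)** $X\cap Z=\emptyset$, and $X\cup Z$ is a support of $h$;
- **(P2)** each atom of $Z$ is proper, and its value lies in $u_j$ for some $i\le j\le t$;
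- **(P3)** if $i\ge1$, then each interface name has its value in $\mathit{obj}(\rho_i)$.

We repair $Z$ while holding the context $X$ fixed.

**Definition 6 (Key).** $\mathrm{key}(X,Z)$ is the pair $(X,h)$ up to renaming, with each interface name labelled by its value. The values of all other names are omitted.

A table $M$ stores one entry $(X^*,h^*,Z^*,i^*)$ per key and persists from one goal to the next. To *copy* an entry, apply a label-preserving renaming that takes $(X^*,h^*)$ to $(X,h)$. Send the remaining names of $Z^*$ to fresh names with the same values, and keep the root $i^*$.

**Algorithm 1: Instantiation from Supports**

```
Input: a consistent goal G and a support W_g for each g in G
1  u_0 ← union of all W_g;  t ← 0;  last, M ← empty tables
2  for each g in G, in any order, skipping g if g ∈ u_t:
3      (h, Z) ← (g, W_g), with one fresh name for each non-constant object
4      (_, Z, _) ← Advance(∅, Z, 0)
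5      t ← t + 1;  ρ_t ← a valid instance with goal g applicable in v(Z)
6      output the actions of ρ_t;  u_t ← succ(u_{t-1}, ρ_t), in place
7      for each y in del(ρ_t):  last[y] ← t
```

**Algorithm 2: Step(W, x)**

```
1  j ← last[v(x)]
2  ρ' ← ρ_j with each object of obj(ρ_j) replaced by one name of that value:
        the name used in x if there is one, and a fresh name otherwise
3  W' ← a support of h inside (W \ {x}) ∪ post(ρ')
4  K ← W' ∩ (W \ {x});  return (K, W' \ K, j)
```

**Algorithm 3: Advance(X, Z, i)**

```
1  κ ← key(X, Z)                                    // a pass starts here
2  if M[κ] exists and its root exceeds i:  (Z, i) ← a copy of M[κ]
   else:  M[κ] ← (X, h, Z, i)
3  R ← Z
4  while R contains a stale atom x:
5      (K, Y, j) ← Step(X ∪ R, x)
6      while X ⊊ K and Y is not live:  (K, Y, j) ← Advance(K, Y, j)
7      R ← (K \ X) ∪ Y
8      if X ⊈ K:  return (X ∩ K, R, i)
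9      if X = K:  (Z, i) ← (Y, j);  go to Line 1
10 return (X, R, i)
```

`Advance` returns as soon as the support stops using part of its context (Line 8). This keeps the recursion shallow, because a context is always part of a support. When a piece has been replaced entirely, a new pass starts with a later root (Line 9). The table lets other goals skip the passes already made.

**Example 4 (Transportation Repair).** Suppose a goal has the support $\{\mathit{atRobot}(j),\mathit{at}(o,k),\mathit{handFree}\}$, and the robot has left $j$. `Step` substitutes a later position of the robot. If this too is stale, `Advance` is called with the context $\{\mathit{at}(o,k),\mathit{handFree}\}$. The interface is empty, so the key mentions no object. All goals of this shape share one entry, and each resumes tracing the robot where the previous one stopped.

## 4 Correctness and Complexity Conditions

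This section states our results, which Table 1 summarises for acyclic programs. Appendix A contains the proofs.

| Assumption | A plan of priority execution | Any plan |
|---|---|---|
| $\mathrm{TGI}_C$ problems | not $O(N^{2-\varepsilon})$ (11) | not $O(N^{2-\varepsilon})$ (12) |
| Robust on a closed set | not $O(N^{2-\varepsilon})$ (11) | $O(N+n\log n)$ (10) |
| Robust | not $O(N^{2-\varepsilon})$ (11) | $O(N)$ (9) |

*Table 1: Instantiation time for consistent goals whose atoms are initially supported, with statement numbers in brackets. The lower bounds assume SETH and use a program that depends on $\varepsilon>0$.*

**Robustness.** The hypothesis of our main theorem can be tested once, at synthesis time.

**Proposition 7.** It is decidable whether a program is robust for a given domain, set of goal predicates and list of conflicts.

**Theorem 8 (Linear-time instantiation from supports).** Fix a robust program. Given a consistent goal $G$ with $n$ atoms and a support $W_g\subseteq s_0$ for each $g\in G$, Algorithm 1 outputs a plan in $O(n)$ time. The plan consists of at most $n$ rule instances. The order of the goal atoms is arbitrary and may be chosen online.

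The initial round of queries cannot be avoided. Take any conjunctive query over static predicates, and one action that has the query as its precondition and only records the answer tuple in a goal atom. The resulting one-rule program is robust, and any plan exhibits a match for each requested answer.

**Corollary 9.** Fix an acyclic robust program. Every problem with a consistent goal whose atoms are initially supported can be solved in $O(N)$ time.

**State Invariants.** Robustness quantifies over all states, including those that violate the invariants of a domain. This can be weakened if we allow further queries on small states. Call $\mathcal S$ *closed* if it is closed under subsets and under firing valid applicable instances. The states satisfying any inductive set of mutex invariants form a closed set.

**Theorem 10.** Fix a program that is robust on a closed set $\mathcal S$. Suppose that supports for $k$ supported atoms in an $m$-atom state of $\mathcal S$ can be found in $O((m+k)^w)$ time, for a constant $w\ge1$. Then every problem with $s_0\in\mathcal S$ and a consistent goal whose atoms are initially supported can be solved in $O(N^w+n\log n)$ time.

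**Lower Bounds.** Orthogonal Vectors (OV) asks whether two sets $A,B$ of $m$ Boolean vectors contain an orthogonal pair $(a,a')\in A\times B$. The Strong Exponential Time Hypothesis (SETH) implies the following (Williams 2005; Impagliazzo, Paturi and Zane 2001). For every $\varepsilon>0$ there is an integer $c$ such that OV in dimension $c\log_2m$ has no $O(m^{2-\varepsilon})$ algorithm.

Algorithm 1 ignores precedence values. The next theorem shows that a subquadratic algorithm cannot in general obey them.

**Theorem 11 (Cost of priorities).** Assume SETH and let $\varepsilon>0$. There are a domain and an acyclic robust program, learned by Moose from two training problems, for which no $O(N^{2-\varepsilon})$ algorithm outputs a plan that priority execution could return. This holds even on solvable $\mathrm{TGI}_2$ problems with consistent goals whose atoms are initially supported.

Nor can robustness be replaced by bounded TGI.

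**Theorem 12 (Cost of TGI alone).** Assume SETH and let $\varepsilon>0$. There are a domain, an acyclic program learned by Moose from two training problems, and a family of solvable $\mathrm{TGI}_2$ problems such that priority execution solves the family in $O(N^2)$ time, while no planner solves it in $O(N^{2-\varepsilon})$ time.

## 5 Related Work, Discussion and Conclusion

Chen et al. (2025) place planning under TGI in P when subplans can be found in polynomial time, and they measure instantiation costs empirically. Their implementation first retries the last successful rule. That heuristic departs from priority execution, so Theorem 11 does not cover it, but it still makes a query for each firing. Their subsequent bilevel planner also selects each rule by a database query (Chen et al. 2026). The cost of matching learned rules is the classical utility problem (Minton 1990). Yang, Nau and Hendler (1992) merge separately generated plans under restricted interactions, with the aim of reducing plan cost.

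Rete (Forgy 1982) and logical algorithms (Ganzinger and McAllester 2002) maintain partial matches, of which there can be superlinearly many. Rooted graph rewriting attains linear time for particular programs designed around distinguished nodes (Campbell, Courtehoute and Plump 2022; Ismaili Alaoui and Plump 2026). Theorem 8 instead derives its bound from a semantic property of the program.

The closest algorithmic results concern dynamic queries. Berkholz et al. (2017) maintain q-hierarchical queries with constant update time and enumeration delay. Under the online matrix-vector conjecture, they rule this out for all other self-join-free conjunctive queries. Constant amortised time is also known for acyclic joins under insertions and certain other restricted update sequences (Wang et al. 2023; Abo Khamis et al. 2024). Methods for general joins have polynomial update times (Abo Khamis et al. 2026). Theorem 8 permits cyclic conditions, self-joins and deletions. It avoids the lower bounds because its updates preserve the requested answers and it needs only one match for each.

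Several ingredients have earlier sources. Proposition 7 is a critical-pair test in the style of Knuth and Bendix (1970). The table $M$ combines tabling (Tamaki and Sato 1986) with path compression (Tarjan 1975), and gluing fresh copies along an atom is the unravelling familiar from database theory. Theorem 10 adapts the divide-and-conquer pattern of offline dynamic algorithms (Eppstein 1994). Our lower bounds follow the method of presenting one OV vector per update phase (Abboud and Vassilevska Williams 2014).

Our results are theoretical, and the constant in our proof of Theorem 8 is at least exponential in the rule size. Robustness fails when goals compete for consumable resources. We have not tested which programs from the Moose experiments are robust, and our plans may be longer than those of priority execution. Numeric conditions and rules with several goal atoms are not covered.

In summary, a robust program needs one round of queries followed by constant amortised work per goal. It remains open whether the same holds for robustness on an arbitrary closed set.

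## Appendix A: Proofs of Theorems

### A.1 Correctness and Upper Bound Proofs

**Proof of Proposition 7.** It suffices to check (R1) when $s$ is itself a support of $h$. By monotonicity, it suffices to check (R2) when $s=W\cup\mathit{cond}(\rho)$ for a support $W$ of $h$, taking $W=\{h\}$ for its first assertion. Each such case involves at most $2d$ non-constant objects. There are finitely many cases up to renaming, and each can be checked by enumeration. ∎

The next three lemmas concern Algorithm 1 on a robust program. When $g=v(h)$ is processed, the goals of $\rho_1,\dots,\rho_t$ are other members of $G$ and hence are compatible with $g$.

**Lemma 13.** Let $W$ be a support of $h$. Let $x\in W$ be proper and stale, with $v(x)\in u_{i'}$ for some $i'\ge i$. Then `Step`$(W,x)$ takes constant time and returns $(K,Y,j)$ such that $K\subseteq W\setminus\{x\}$, $j>i$, and $(Y,j)$ is a piece for $K$. Every name of $Y$ occurs in $x$ or is fresh.

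*Proof.* The atom $v(x)$ is in $u_{i'}$ but not in $u_t$. Hence $j=\mathit{last}[v(x)]$ is defined, $j>i'\ge i$, and $v(x)\in\mathit{del}(\rho_j)$.

Since $x$ is proper, Line 2 defines a renaming of $\rho_j$ that sends $v(x)$ to $x$. Therefore $\rho'$ is valid, $x\in\mathit{del}(\rho')$ and $v(\rho')=\rho_j$. The atoms $\mathit{goal}(\rho')$ and $h$ are compatible because their values are.

Apply (R2) to the state $W\cup\mathit{cond}(\rho')$. Its successor supports $h$. By (1) and $\mathit{cond}(\rho')\setminus\mathit{del}(\rho')\subseteq\mathit{post}(\rho')$, this successor is included in $(W\setminus\{x\})\cup\mathit{post}(\rho')$. So $W'$ exists, and exhaustive search in this bounded set finds it in constant time.

Condition (P1) holds by construction. We have $Y\subseteq\mathit{post}(\rho')$, so the atoms of $Y$ are proper and $v(Y)\subseteq\mathit{post}(\rho_j)\subseteq u_j$. This gives (P2). Every name of $\rho'$ has its value in $\mathit{obj}(\rho_j)$, which gives (P3). Each such name occurs in $x$ or is fresh. ∎

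Call $M$ *sound* if, in every entry, $(Z^*,i^*)$ is a piece for $X^*$ with respect to $h^*$. A piece remains a piece when $t$ increases, so firing an instance preserves soundness. A *pass* runs from Line 1 of `Advance` until the call returns or jumps back in Line 9.

**Lemma 14.** Let $M$ be sound and let $(Z,i)$ be a piece for $X$. Then `Advance`$(X,Z,i)$ terminates, keeps $M$ sound, and returns $(X',Z',i')$ such that:

1. $X'\subseteq X$, $i'\ge i$, and $(Z',i')$ is a piece for $X'$;
2. $X'\ne X$ or $Z'$ is live;
3. every name of $Z'$ occurs in $Z$ or is created during the call.

Moreover, every pass starts with a piece for $X$ and makes at most $b$ direct calls to `Step` and $b^2$ direct calls to `Advance`. The root at the start of a pass exceeds the root that the preceding pass of the call had after Line 2.

*Proof.* We use downward induction on $|X|\le b$. Line 6 makes calls only with $K\supsetneq X$, so the induction hypothesis applies to them.

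Consider a pass that starts with a piece for $X$. If Line 2 stores the piece, then $M$ stays sound. Suppose instead that Line 2 copies an entry. The copy is made by a renaming, so (P1) is preserved. Each name of $Z^*$ is either an interface name, whose value is recorded in the key, or is replaced by a fresh name of the same value. Thus the renaming preserves all values in $Z^*$, and (P2) and (P3) are preserved too. The new $Z$ uses only interface names of the old $Z$ and fresh names. In both cases the root does not decrease.

For the rest of the pass, let $(Z,i)$ denote the piece after Line 2. We claim the following invariant at Line 4:

> $(R,i)$ is a piece for $X$, and every name of $R$ occurs in $Z$ or was created during this pass.

It holds initially. Given the invariant, Lemma 13 applies in Line 5. That lemma and the induction hypothesis give the following after Line 5 and after each call in Line 6:

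- $K\subseteq(X\cup R)\setminus\{x\}$;
- $(Y,j)$ is a piece for $K$, with $j>i$;
- every name of $Y$ occurs in $x$ or was created during this pass.

Each call in Line 6 either shrinks $K$ or makes $Y$ live. That loop therefore makes at most $b$ calls.

Let $R'=(K\setminus X)\cup Y$ be the set computed in Line 7. We check that $(R',i)$ is a piece for $X\cap K$.

- (P1): The sets $R'$ and $X\cap K$ are disjoint because $Y\cap K=\emptyset$. Their union is the support $K\cup Y$.
- (P2): We have $K\setminus X\subseteq R$, and $Y$ satisfies (P2) with the root $j>i$.
- (P3): Every name of $R'$ occurs in $Z$ or was created during the pass. Names of $X\cup\{h\}$ predate the call. Hence every interface name of $R'$ is an interface name of $Z$.

There are now three cases.

- If $X\not\subseteq K$, Line 8 returns a piece for a strictly smaller context, as required.
- If $X=K$, the next pass starts with the piece $(Y,j)$ for $X$, and $j>i$.
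- Otherwise $X\subsetneq K$, and Line 6 ended because $Y$ is live. The invariant is restored. Every stale atom of $R'$ lies in $R\setminus\{x\}$, so the number of stale atoms has decreased.

Thus the body of Line 4 runs at most $b$ times per pass. If Line 10 is reached, it returns a live piece for $X$. Roots increase strictly between passes and are at most $t$, so the call terminates. Item 3 follows by applying the statements about names to each pass in turn. ∎

**Lemma 15.** Algorithm 1 performs $O(n)$ passes in total.

*Proof.* The *level* of a call to `Advance` is $|X|$. A key determines its level. Call a pass *repeated* if an earlier pass of the same call had the same key. Within one call, $X$ and $h$ are fixed and contain at most $d$ names, and the key is determined by which of them form the interface. Hence a call has at most $2^d$ passes that are not repeated.

Consider a repeated pass that starts with key $\kappa$ and root $i$. Take the latest earlier pass of the same call with key $\kappa$. After Line 2 of that pass, the root of $M[\kappa]$ equalled the current root, which is smaller than $i$ by Lemma 14. Since then, the call itself has used only other keys, and its nested calls have had higher levels. So $M[\kappa]$ is unchanged. The repeated pass therefore raises the root of $M[\kappa]$ strictly, to $i\ge1$.

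The root of an entry never decreases. Consequently, over the entire run and across all goals, each pair $(\kappa,i)$ belongs to at most one repeated pass.

By (P3), all labels of $\kappa$ lie in $\mathit{obj}(\rho_i)$, a set of at most $d$ objects. Without its labels, $\kappa$ is one of finitely many shapes. Hence only $O(1)$ keys can be paired with each $i\le n$, and there are $O(n)$ repeated passes.

Let $c_\ell$ and $p_\ell$ count the calls and passes at level $\ell$. Calls at level 0 come only from Algorithm 1. We obtain

$$c_0\le n,\qquad p_\ell\le 2^dc_\ell+O(n),\qquad c_\ell\le b^2\sum_{k<\ell}p_k\quad(\ell\ge1).$$

There are at most $b+1$ levels, so induction on $\ell$ gives $\sum_\ell p_\ell=O(n)$. ∎

**Proof of Theorem 8.** The empty table is sound. In Line 3 of Algorithm 1, $(Z,0)$ is a piece for $\emptyset$, because $Z$ is a renaming of $W_g\subseteq u_0$. The empty context cannot shrink. By Lemma 14, Line 4 therefore returns a live support $Z$ of $h$.

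It follows that $v(Z)$ is a support of $g$ included in the current state, which does not contain $g$. By (R1) applied to $v(Z)$, the instance in Line 5 exists. It is applicable in the current state and achieves $g$. By (R2), it preserves every other goal atom that is true. The output is thus a plan from $u_0$, and by monotonicity also from $s_0\supseteq u_0$.

Initialisation takes $O(n)$ time because $|u_0|\le bn$. Lines 3 and 5–7 handle sets of bounded size. A key is put into canonical form in constant time by trying all orders of its names. Hence a pass takes constant time apart from its recursive calls, and Lemma 15 gives the total of $O(n)$. No step uses the order of the remaining goal atoms. ∎

**Proof of Corollary 9.** We apply the semijoin method of Yannakakis (1981). For each rule, root a join tree at its goal atom. Match that atom against $G$ and the other atoms against $s_0$. Working upwards, keep a tuple only if it agrees with a surviving tuple of every child, and store a pointer to one such tuple per child. This takes $O(N)$ time. Following the pointers from a surviving goal atom gives a support in constant time. A goal atom $g\in s_0$ has the support $\{g\}$. Now apply Theorem 8. ∎

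**Proof of Theorem 10.** We define a recursive procedure. Its input is a nonempty set $H\subseteq G$ with one support per atom, such that the union $u$ of these supports lies in $\mathcal S$. Its output is a sequence of at most $|H|$ valid instances, with goals in $H$, that can be fired from $u$ and achieves $H$.

If $H=\{g\}$, return the empty sequence when $g\in u$, and an instance given by (R1) otherwise. If $|H|>1$, split $H$ evenly into $H_1$ and $H_2$ and proceed as follows.

1. Recurse on $H_1$ with its given supports. Their union is a subset of $u$ and so lies in $\mathcal S$.
2. Fire the returned sequence from $u$, which is possible by monotonicity. The result $u'$ lies in $\mathcal S$, includes $H_1$ and has $O(|H|)$ atoms. By (R2), it supports every atom of $H_2$.
3. Find supports for $H_2$ in $u'$, and recurse on $H_2$ with them.

The second sequence can be fired from $u'$ and achieves $H_2$. By (R2), it preserves $H_1$. The concatenation is therefore a correct output.

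The running time satisfies $T(k)\le T(\lceil k/2\rceil)+T(\lfloor k/2\rfloor)+O(k^w)$. Thus $T(n)$ is $O(n\log n)$ for $w=1$ and $O(n^w)$ for $w>1$. Finding the initial supports costs $O(N^w)$. ∎

### A.2 Lower Bound Proofs

Both proofs use the same encoding. We may assume $\varepsilon<1$, and we take $c$ as in Section 4. Given an OV instance $A,B$, pad the vectors with zeros and cut them into $k=2c$ blocks of length $\lceil(\log_2m)/2\rceil$. The objects are the vectors and all bit strings of this length. The static atoms are:

- $\mathit{left}_i(a,p)$, when $p$ is block $i$ of $a\in A$;
- $\mathit{right}_i(a',q)$, when $q$ is block $i$ of $a'\in B$;
- $\mathit{orth}(p,q)$, when the strings $p$ and $q$ are orthogonal.

There are $O(m)$ objects and atoms, and they can be listed in $O(m\log m)$ time. Consider the lifted condition

$$\Phi=\bigcup_{i=1}^k\{\mathit{mark}(x_i),\ \mathit{left}_i(x_i,p_i),\ \mathit{orth}(p_i,q_i),\ \mathit{right}_i(y,q_i)\}.$$

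Its binary atoms form $k$ paths meeting at $y$, so it is acyclic. If $\mathit{mark}(a)$ is the only mark atom of a state, every $x_i$ must equal $a$. In that case $\Phi$ has a match exactly when $a\in A$ has an orthogonal partner in $B$.

Both domains have the actions *hit* and *prepare* below. The first also has *jump*, and the second also has *walk*.

| Action | Precondition | Add | Delete |
|---|---|---|---|
| hit | $\Phi$ | done($z$) | none |
| prepare | none | ready | none |
| jump | ready, mark($x$) | done($z$), mark($z$) | ready, mark($x$) |
| walk | ready, mark($x$), next($x,x'$) | done($z$), mark($x'$) | ready, mark($x$) |

Train Moose on two problems with the goal $\mathit{done}(z)$, reading variables as distinct objects. One has the initial state $\Phi$. The other has $\{\mathit{mark}(x)\}$ in the first domain and $\{\mathit{mark}(x),\mathit{next}(x,x')\}$ in the second. The optimal plans are unique and yield three acyclic rules:

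- *hit*, with precedence 1;
- *jump* (respectively *walk*), with precedence 1 and $\mathit{ready}$ in its condition;
- *prepare* followed by *jump* (respectively *walk*), with precedence 2.

The test problems have the goal $\{\mathit{done}(a):a\in A\}$. Initially $\mathit{ready}$ is false, and it is false again after each rule fires.

**Proof of Theorem 11.** Use the first domain, with goal predicate $\mathit{done}$ and no conflicts. Every instance is valid. A state supports a false goal atom exactly when it contains a mark atom. Every instance leaves a mark atom and deletes no done atom. The program is therefore robust.

Start with the static atoms and a mark on an additional dummy object. Every reachable state has exactly one mark. When $\mathit{ready}$ is false, an optimal plan for a false goal atom is *hit* if $\Phi$ has a match, and *prepare, jump* otherwise. So the problem is solvable and exhibits $\mathrm{TGI}_2$, and priority execution makes the same choice between the two.

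If the plan of priority execution contains *hit*, an orthogonal pair exists. Otherwise every $a\in A$ was marked by a *jump*. Each of them except the last was marked while a goal atom remained false, and so has no partner. The last can be checked directly in $O(m\log m)$ time. An $O(N^{2-\varepsilon})$ algorithm for producing such a plan would thus decide OV in $O(m^{2-\varepsilon})$ time. ∎

**Proof of Theorem 12.** Use the second domain and write $A=\{a_1,\dots,a_m\}$. Start with the static atoms, $\mathit{mark}(a_1)$ and $\mathit{next}(a_i,a_{i+1})$ for $i<m$.

Every reachable state has exactly one mark, and *walk* can be applied at most $m-1$ times. There are $m$ goal atoms and each action adds at most one. Every plan must therefore use *hit*, so solvability implies that an orthogonal pair exists.

Conversely, let $a_r$ be the first vector with a partner. In any order of the goal atoms, the first $r-1$ optimal subplans are *prepare, walk*, and all later ones are *hit*. No done atom is ever deleted. Hence the problem is solvable and exhibits $\mathrm{TGI}_2$. Priority execution behaves in the same way. It fires $m$ rules, and each is found in $O(N)$ time as in the proof of Corollary 9.

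Let the family consist of these solvable problems, and suppose that a planner solves it in $O(N^{2-\varepsilon})$ time. Given any OV instance, run the planner on its encoding for that long, and accept exactly when it returns a valid plan. This decides OV in $O(m^{2-\varepsilon})$ time, contradicting SETH. ∎
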